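# Viscosity approximation methods realize every stable iterative selection of a fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which stable rules for selecting a fixed point can be realized by iteration in a separable Hilbert space. A rule picks one point from each nonempty closed convex set. It is called stable if it is Mosco continuous and bounded. Suppose that some method, possibly randomized and with unlimited memory, evaluates each firmly nonexpansive operator with a fixed point along a sequence converging weakly to the fixed point picked by a stable rule. We prove that the viscosity iteration, with a suitable and possibly discontinuous map $f$, then converges strongly to the point picked by that rule for every strongly quasi-nonexpansive $U$ with $I-U$ demiclosed at zero. Among stable rules, those that can be realized are exactly those independent of irrelevant alternatives, and exactly the solution maps of strictly pseudomonotone variational inequalities. For Lipschitz maps $f$ satisfying a growth condition, we find the necessary and sufficient replacement for the contraction hypothesis. We apply the results to split common fixed-point problems. We also show that, in dimension at least three, no deterministic algorithm converges to a solution of every hierarchical fixed-point problem with nonexpansive $f$.

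**Mathematics Subject Classification.** 47H10, 47J25, 47J20, 65J15.

**Keywords.** Viscosity approximation, Selection rule, Split common fixed-point problem, Pseudomonotone operator, Mosco convergence, Hierarchical fixed-point problem.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Given operators $S$ on $H_1$ and $T$ on $H_2$, the split common fixed-point problem (SCFP) of Censor and Segal [8] asks for a point of
$$\Gamma:=\{x\in Fix(S):Ax\in Fix(T)\}.$$
Under the usual assumptions, $\Gamma$ is the fixed-point set of a single strongly quasi-nonexpansive operator $U$. This set may be large, so it matters which solution an algorithm finds.

Viscosity methods were designed to make this choice. Following Halpern [10] and Attouch [2], Moudafi [14] and Xu [24] studied the iteration
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Ux_n \tag{1.1}$$
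with a contraction $f$. We always assume that
$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_{n=0}^\infty\alpha_n=\infty. \tag{1.2}$$
Maingé [12] and Aoyama and Kohsaka [1] treated quasi-nonexpansive operators. Thong [22] showed that (1.1) converges strongly whenever $U$ is strongly quasi-nonexpansive and $I-U$ is demiclosed at zero, and applied this to the SCFP for demicontractive operators. Cegielski [7] developed the calculus of these operators further.

In these theorems the limit is the solution of
$$q=P_{Fix(U)}f(q). \tag{1.3}$$
It depends on the solution set alone, and not on the operator that describes the set. The same is true of viscosity methods with Meir–Keeler contractions [20], of hybrid steepest descent for strongly monotone operators [25], and of the hybrid and shrinking projection methods [3,4,21]. Each of these results gives a sufficient condition for one scheme. Two converse questions arise.

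1. Which solutions can be selected by any iterative method? Do memory, inertia, line searches or randomization give access to solutions that (1.1) cannot reach?
2. For which maps $f$ does (1.1) select a solution?

Theorem 3.1 answers the first question for selections that depend stably on the solution set, and for methods whose evaluation points converge to the selected solution. In this setting, *whatever can be selected at all can be selected by* (1.1), and a single axiom decides whether a selection is possible. Theorem 3.2 answers the second question for Lipschitz maps under a growth condition: $I-f$ must be strictly pseudomonotone and of type $(S)_+$, and this suffices. To our knowledge, neither converse was known.

Section 4 treats the SCFP. Section 5 concerns problem (1.3) with $f$ merely nonexpansive [15], where no deterministic algorithm can always converge if the dimension is at least three. Section 6 shows that the restrictions in Theorem 3.1 are needed.

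Several ideas come from other areas. The axiom is Nash's independence of irrelevant alternatives [16], which Csiszár [9] used for selection rules in linear inverse problems. Its relations with revealed preference and generalized monotonicity have been studied in mathematical economics [11,19], and Lemma 2.5 belongs to that line of work. Our necessity proofs use operators that an algorithm cannot distinguish, as in oracle complexity [17]. The backward time windows in Lemma 2.7 are inspired by the dynamical approach to stochastic approximation [6]. Computability obstructions in fixed-point theory, which are of a different kind, are studied in [18].

## 2. Preliminaries

Throughout, $H$ is a separable real Hilbert space and $\mathcal C$ is the family of its nonempty closed convex subsets. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_C$ for the metric projection, and $d(x,C)$ for the distance. A polytope is the convex hull of a nonempty finite set. Standard facts about firmly nonexpansive and proximal operators can be found in [5].

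**Definition 2.1** An operator $U:H\to H$ belongs to the class $\mathcal U$ if $Fix(U)\ne\emptyset$ and the following hold:

- $U$ is $\eta$-strongly quasi-nonexpansive for some $\eta>0$, that is,
$$\|Ux-z\|^2\le\|x-z\|^2-\eta\|x-Ux\|^2\qquad\forall x\in H,\ z\in Fix(U);$$
- $I-U$ is demiclosed at zero, that is, $u_k\rightharpoonup w$ and $u_k-Uu_k\to0$ imply $w\in Fix(U)$.

If $U\in\mathcal U$, then $Fix(U)\in\mathcal C$. The class $\mathcal U$ contains every firmly nonexpansive operator that has a fixed point.

A set-valued operator $M$ on $H$ is *strictly pseudomonotone* if, for all $x\ne y$, $v\in M(x)$ and $v'\in M(y)$,
$$\langle v,y-x\rangle\ge0\ \Longrightarrow\ \langle v',y-x\rangle>0.$$
A point $x\in C$ solves $VI(M,C)$ if some $v\in M(x)$ satisfies $\langle v,z-x\rangle\ge0$ for all $z\in C$. A map $F:H\to H$ is *of type $(S)_+$* if $u_k\rightharpoonup w$ and $\limsup_k\langle Fu_k,u_k-w\rangle\le0$ imply $u_k\to w$.

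For $C_k,C\in\mathcal C$, we write $C_k\to C$ for Mosco convergence [13]. This means that $d(z,C_k)\to0$ for all $z\in C$, and that $C$ contains every weak limit of points $z_j\in C_{k_j}$ with $k_j\to\infty$.

**Definition 2.2** A *rule* is a map $s:\mathcal C\to H$ with $s(C)\in C$ for all $C$. It is

- *stable* if $C_k\to C$ implies $s(C_k)\to s(C)$, and the set $\{s(C):d(0,C)\le R\}$ is bounded for each $R>0$;
- *consistent*, or independent of irrelevant alternatives, if $s(D)\in C\subset D$ implies $s(C)=s(D)$.

The rule defined by $s(C)=P_Cf(s(C))$ for a $\rho$-contraction $f$ is stable. Indeed, with $q=s(C)$,
$$(1-\rho)\|s(C_k)-q\|\le\|P_{C_k}f(q)-P_Cf(q)\|,\qquad (1-\rho)\|q\|\le\|P_Cf(0)\|,$$
and Mosco convergence implies pointwise convergence of the projections [23].

**Definition 2.3** An *iterative method* consists of a probability space $\Omega$ and maps $\Phi_n:\Omega\times H^n\to H$, $n\ge0$. We require only that $\Phi_n(\omega,y_0(\omega),\dots,y_{n-1}(\omega))$ be measurable in $\omega$ whenever the $y_i$ are. The *run* of the method on an operator $U$ is the sequence
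$$x_n=\Phi_n(\omega,Ux_0,\dots,Ux_{n-1}).$$
The method *selects* a rule $s$ if, for every firmly nonexpansive $U$ with $Fix(U)\neq\emptyset$, we have $x_n\rightharpoonup s(Fix(U))$ almost surely.

For deterministic methods, $\Omega$ is a single point and the maps $\Phi_n$ are arbitrary. The sequence $\{x_n\}$ lists all points at which $U$ is evaluated, including the intermediate points of a multistep scheme.

**Lemma 2.4**

*(a) If $C_k\in\mathcal C$ decrease and $C=\bigcap_kC_k\ne\emptyset$, then $C_k\to C$.*

*(b) If $a_k^i\to a^i$ for $1\le i\le m$ and $u_k\rightharpoonup w\in\operatorname{conv}\{a^1,\dots,a^m\}$, then*
$$\operatorname{conv}\{a_k^1,\dots,a_k^m,u_k\}\to\operatorname{conv}\{a^1,\dots,a^m\}.$$

*(c) Let $q\in D\in\mathcal C$ and $a\in H$. The sets $D_t=\{x\in D:\langle a,x\rangle\le t\}$ depend Mosco continuously on $t\in(\langle a,q\rangle,\infty]$.*

*Proof* Part (a) holds because closed convex sets are weakly closed. For (b), pass to subsequences along which the coefficients of the convex combinations converge. In (c), the condition on weak limits is clear. If $t_k\to t$, $z\in D_t$ and $0<\lambda<1$, then $\lambda q+(1-\lambda)z\in D_{t_k}$ for large $k$. Hence $d(z,D_{t_k})\to0$. □

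**Lemma 2.5** *Let $s$ be stable and consistent, and put $o=s(H)$. There is a strictly pseudomonotone operator $M$ such that $s(C)$ is the unique solution of $VI(M,C)$ for every $C\in\mathcal C$. Moreover, $M(o)=\{0\}$, and $M(x)$ is a nonempty set of unit vectors for $x\ne o$.*

*Proof* We first show that $s$ is local: if $C\subset D$ are polytopes that coincide in a neighborhood of $q=s(C)$, then $s(D)=q$.

Put $C_t=(1-t)C+tD$ for $t\in[0,1]$. Then $C\subset C_t\subset D$, and $t\mapsto s(C_t)$ is continuous by Lemma 2.4(b). If $s(C_t)$ is close enough to $q$, it lies in $C$, and so it equals $q$ by consistency. Thus $\{t:s(C_t)=q\}$ is open, closed and nonempty. It therefore contains $1$.

For $x\in H$, define
$$K(x)=\{h\in H:s([x,x+h])\ne x\}.$$
This set is open by stability, and $0\notin K(x)$. Consistency and locality give $\lambda K(x)=K(x)$ for $\lambda>0$. For $x\in C\in\mathcal C$, we have
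$$s(C)=x\iff(C-x)\cap K(x)=\emptyset. \tag{2.1}$$
Indeed, if $s(C)=x$, then $s([x,z])=x$ for all $z\in C$. If $s(C)=y\ne x$, then $s([x,y])=y$.

Next we prove that $K(x)$ is convex. Consider polytopes $T_1,T_2$ with convex union $T$ and with $s(T_1\cap T_2)=x$. We claim that $s(T_1)=x$ or $s(T_2)=x$. Otherwise, consistency shows that neither $s(T_1)$ nor $s(T_2)$ lies in $T_1\cap T_2$. Locality then gives both $s(T)=s(T_1)\notin T_2$ and $s(T)=s(T_2)\in T_2$, a contradiction.

Now let $h_1,h_2\in K(x)$, and let $h$ lie strictly between them.

- If $h_1,h_2$ have the same direction, then $h\in K(x)$.
- They cannot have opposite directions, by the claim applied to $T_i=[x,x+h_i]$.
- If they are linearly independent and $h\notin K(x)$, take $T_i=\operatorname{conv}\{x,x+h,x+h_i\}$. Then $s(T_1\cap T_2)=x$, whereas $s(T_i)\ne x$ by (2.1). This contradicts the claim.

Thus $K(x)$ is convex. Put $M(o)=\{0\}$ and
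$$M(x)=\{v:\|v\|=1,\ \langle v,h\rangle<0\ \ \forall h\in K(x)\}\qquad(x\ne o).$$
If $x$ solves $VI(M,C)$, then $s(C)=x$. This follows from (2.1) if $x\neq o$, and from consistency if $x=o$.

Conversely, let $s(C)=x$. If $x=o$, it clearly solves $VI(M,C)$. Otherwise $o-x\in K(x)$, so $K(x)$ is a nonempty open convex set disjoint from $C-x$. By separation, there are a unit vector $v$ and a number $c$ with
$$\langle v,h\rangle<c\le\langle v,z-x\rangle\qquad\forall h\in K(x),\ z\in C.$$
Taking $z=x$ and scaling $h$ towards zero, we get $c=0$. Hence $x$ solves $VI(M,C)$. The choice $C=\{x\}$ shows that $M(x)\ne\emptyset$.

Finally, if strict pseudomonotonicity failed at $x\neq y$, both points would solve $VI(M,[x,y])$, contrary to uniqueness. □

**Lemma 2.6** *Let $U$ be $\eta$-strongly quasi-nonexpansive, and let $\{x_n\}$ satisfy (1.1) with $f=I-F$. Put $r_n=\|x_n-Ux_n\|$ and $\kappa=1+4/\eta$. If $\alpha_n\le1/2$ and $z\in Fix(U)$, then*
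$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\alpha_ne_n(z), \tag{2.2}$$
*where*
$$e_n(z)=\frac{\eta r_n^2}{4\alpha_n}+2\langle Fx_n,x_n-z\rangle-\kappa\alpha_n\|Fx_n\|^2.$$

*Proof* Write $x_{n+1}=y_n-\alpha_nFx_n$ with $y_n=\alpha_nx_n+(1-\alpha_n)Ux_n$. We have $\|y_n-x_n\|\le r_n$ and $\|y_n-z\|^2\le\|x_n-z\|^2-\eta r_n^2/2$. Expand $\|y_n-z-\alpha_nFx_n\|^2$ and use
$$2\alpha_n\|Fx_n\|r_n\le\frac\eta4r_n^2+\frac4\eta\alpha_n^2\|Fx_n\|^2.\qquad\square$$

The next lemma requires neither continuity nor strong monotonicity of $F$.

**Lemma 2.7** *Let $U\in\mathcal U$ and $q\in C=Fix(U)$. Let $F:H\to H$ be strictly pseudomonotone and bounded on bounded sets. Assume that:*

*(i) for some $c>0$, we have $\langle Fx,x-q\rangle\ge c\|Fx\|^2$ for all $x$ outside a bounded set;*

*(ii) if $u_k\rightharpoonup w\in C$ and $\limsup_k\langle Fu_k,u_k-z\rangle\le0$ for both $z=q$ and $z=w$, then $u_k\to q$.*

*Then every sequence satisfying (1.1)–(1.2) with $f=I-F$ converges strongly to $q$.*

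*Proof* **Step 1.** We show that
$$u_k\rightharpoonup w\in C\ \Longrightarrow\ \liminf_k\langle Fu_k,u_k-q\rangle\ge0. \tag{2.3}$$
Suppose first that $w=q$. A subsequence along which these products have a negative limit would converge strongly to $q$ by (ii), which is impossible.

Now let $w\ne q$, and take $p$ strictly between $q$ and $w$. Condition (ii), applied to the constant sequence $p$, gives $\langle Fp,p-q\rangle>0$. Hence $\langle Fp,w-p\rangle>0$, and so $\langle Fp,u_k-p\rangle>0$ for large $k$. Pseudomonotonicity yields $\langle Fu_k,u_k-p\rangle>0$. Therefore
$$\langle Fu_k,u_k-q\rangle\ge-\|Fu_k\|\,\|p-q\|$$
for large $k$. Taking the lower limit and then letting $p\to q$ proves (2.3).

**Step 2.** Discarding finitely many terms, we may assume that $\alpha_n\le1/2$ and $\kappa\alpha_n\le2c$. If $x_n$ is outside the bounded set in (i), then (2.2) gives $\|x_{n+1}-q\|\le\|x_n-q\|$. In all cases, $\|x_{n+1}-q\|\le\|x_n-q\|+\|Fx_n\|$. Hence $\{x_n\}$ and $\{Fx_n\}$ are bounded.

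Along any subsequence on which $e_n(q)$ is bounded above, we have $r_n\to0$, so the weak cluster points lie in $C$. Thus (2.3) implies
$$\liminf_ne_n(q)\ge0. \tag{2.4}$$

**Step 3.** Put $V_n=\|x_n-q\|^2$ and $R=\limsup_nV_n$. Let $W$ be the set of weak limits of subsequences of $\{x_n\}$ along which $V_n\to R$. The weak topology is metrizable on bounded sets, so $W$ is nonempty and weakly compact.

If $V_{n_k}\to R$, then (2.2) at the index $n_k-1$ gives $r_{n_k-1}\to0$. Consequently $x_{n_k}-x_{n_k-1}\to0$, and demiclosedness shows that $W\subset C$.

Choose $w\in W$ *nearest to $q$*, and indices $n_k$ with $x_{n_k}\rightharpoonup w$ and $V_{n_k}\to R$. Fix $L>0$ such that $\|Fx_n\|\le L$ and $e_n(z)\ge-L$ for all $n$ and all $z\in W$.

Let $\theta\in(0,1)$. By (1.2), for large $k$ there are $l_k<n_k$ with
$$l_k\to\infty,\qquad\sum_{j=l_k}^{n_k-1}\alpha_j\to\theta.$$
By (2.2) and (2.4), $V_{n_k}\le V_j+o(1)$ uniformly for $l_k\le j\le n_k$. Hence $V_j\to R$ uniformly on these windows, and
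$$\limsup_k\sum_{j=l_k}^{n_k-1}\alpha_je_j(q)\le0. \tag{2.5}$$

**Step 4.** Suppose that $l_k\le j_k\le n_k$ and that, along a subsequence, $x_{j_k}\rightharpoonup w'$. Then $w'\in W$ and, for every $z$,
$$\|x_{j_k}-z\|^2\to R-\|w'-q\|^2+\|w'-z\|^2.$$
The same formula holds for $x_{n_k}$ with $w$ in place of $w'$. We sum (2.2) and use $\|w-q\|\le\|w'-q\|$. Along the subsequence, this gives
$$\limsup_k\sum_{j=j_k}^{n_k-1}\alpha_je_j(z)\le\|w'-z\|^2-\|w-z\|^2\qquad\forall z\in C. \tag{2.6}$$
The choice $z=w'$ yields
$$\|w-w'\|^2\le L\theta. \tag{2.7}$$

Now pass to a subsequence with $x_{l_k}\rightharpoonup w'$, and apply (2.6) with $j_k=l_k$ and $z=(w+w')/2$. The right-hand side vanishes. By (2.7),
$$|e_j(w)-e_j(z)|\le\delta:=L\sqrt{L\theta}.$$
Together with (2.5), this gives
$$\limsup_k\sum_{j=l_k}^{n_k-1}\alpha_j\big(e_j(w)+\theta^{-1}e_j(q)\big)\le\theta\delta.$$
For large $k$, some $j_k\in[l_k,n_k)$ therefore satisfies $e_{j_k}(w)+\theta^{-1}e_{j_k}(q)\le2\delta$. By (2.4) and the choice of $L$, we eventually have
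$$e_{j_k}(w)\le3\delta,\qquad e_{j_k}(q)\le\theta(2\delta+L).$$
Moreover, $V_{j_k}\to R$, and the weak cluster points of $\{x_{j_k}\}$ are within $\sqrt{L\theta}$ of $w$ by (2.7).

Letting $\theta\to0$ and choosing diagonally, we obtain $i_m\to\infty$ such that
$$x_{i_m}\rightharpoonup w,\quad V_{i_m}\to R,\quad\limsup_me_{i_m}(w)\le0,\quad\limsup_me_{i_m}(q)\le0.$$
By the definition of $e_n$ and by (ii), $x_{i_m}\to q$. Thus $R=0$. □

## 3. Main results

**Theorem 3.1** *Let $s$ be a stable rule on a separable real Hilbert space $H$. The following are equivalent:*

*(a) Some iterative method selects $s$, in the sense of Definition 2.3.*

*(b) The rule $s$ is consistent.*

*(c) There is a strictly pseudomonotone set-valued operator $M$ such that $s(C)$ is the unique solution of $VI(M,C)$ for every $C\in\mathcal C$.*

*(d) There is a map $f:H\to H$ such that, for all $U\in\mathcal U$, all $x_0\in H$ and all steps satisfying (1.2), the sequence (1.1) converges strongly to $s(Fix(U))$.*

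*Proof* Lemma 2.5 gives (b)⇒(c). A solution of $VI(M,D)$ that lies in $C\subset D$ also solves $VI(M,C)$, so (c)⇒(b). The implication (d)⇒(a) is immediate.

**(b)⇒(d).** Take $M$ from Lemma 2.5, choose $Fx\in M(x)$ for every $x$, and put $f=I-F$. The map $F$ is bounded and strictly pseudomonotone. The sets $G_x=\{z:\langle Fx,z-x\rangle\ge0\}$ satisfy
$$s(G_x)=x,\qquad d(z,G_x)=\max\{\langle Fx,x-z\rangle,0\}. \tag{3.1}$$
Let $C=Fix(U)$ and $q=s(C)$. We check the two conditions of Lemma 2.7.

If $\langle Fx,x-q\rangle<1$, then $d(q,G_x)<1$. By stability, $x=s(G_x)$ then lies in a fixed bounded set. This proves (i) with $c=1$.

Let $u_k\rightharpoonup w$ be as in (ii), and let $a_k,b_k$ be the projections of $q,w$ onto $G_{u_k}$. By (3.1), $a_k\to q$ and $b_k\to w$. Since $T_k=\operatorname{conv}\{a_k,b_k,u_k\}\subset G_{u_k}$, consistency gives $s(T_k)=u_k$. By Lemma 2.4(b), $T_k\to[q,w]\subset C$. Therefore
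$$u_k=s(T_k)\to s([q,w])=q.$$
This proves (ii), and (d) follows.

**(a)⇒(b).** Fix $D\in\mathcal C$ and put $q=s(D)$. Take a unit vector $a$ and a number $b>\langle a,q\rangle$. For $t\in[b,\infty]$, define
$$D_t=\{x\in D:\langle a,x\rangle\le t\},\qquad\sigma(t)=s(D_t).$$
The map $\sigma$ is continuous by Lemma 2.4(c), and $\sigma(\infty)=q$. We first prove that $\sigma(b)=q$.

**Step 1.** We construct operators with fixed-point sets $D_t$ whose values reveal little about $t$. Let $\tau_1,\tau_2,\dots$ enumerate the rationals. For $t\in[b,\infty)$, put
$$\psi_t(\xi)=\sup_{j:\,\tau_j>t}2^{-j}(\xi-\tau_j)^+,\qquad U_tx=\tfrac12\big(P_Dx+x-\psi_t(\langle a,x\rangle)a\big).$$
The function $\psi_t$ is nondecreasing and $1$-Lipschitz, and it vanishes exactly on $(-\infty,t]$. Hence $x\mapsto x-\psi_t(\langle a,x\rangle)a$ is firmly nonexpansive, with fixed-point set $\{x:\langle a,x\rangle\le t\}$. This set meets $D$. It follows that $U_t$ is firmly nonexpansive and $Fix(U_t)=D_t$.

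For $\xi>t$, the supremum is positive and its $j$th term is at most $2^{-j}(\xi-t)$. So only finitely many indices matter, locally uniformly in $t$. This has two consequences.

First, every value $U_tx$ equals $Q_jx$ for some $j\ge0$, where
$$Q_0=\tfrac12(P_D+I),\qquad Q_jx=Q_0x-2^{-j-1}(\langle a,x\rangle-\tau_j)^+a\quad(j\ge1).$$
In particular, $U_tx=Q_0x$ whenever $\langle a,x\rangle\le t$.

Second,
$$t\notin\mathbb Q,\ \ \langle a,x\rangle\ne t\quad\Longrightarrow\quad U_{t'}x=U_tx\ \text{ for all }t'\text{ near }t. \tag{3.2}$$

**Step 2.** For a finite word $\pi=(j_0,\dots,j_{n-1})$ of nonnegative integers, let $X_\pi(\omega)$ be the point $x_n$ that the method produces when it receives the answers $Q_{j_0}x_0,\dots,Q_{j_{n-1}}x_{n-1}$. The $Q_j$ are continuous, so each $X_\pi$ is measurable. Every point of a run on any $U_t$ is of the form $X_\pi(\omega)$.

Let $E$ consist of the rationals and of all atoms of the distributions of the random variables $\langle a,X_\pi\rangle$. This set is countable. We claim that
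$$t\in[b,\infty)\setminus E,\ \ \langle a,\sigma(t)\rangle<t\quad\Longrightarrow\quad\sigma\text{ is constant near }t. \tag{3.3}$$

Otherwise, there are finite $t_k\to t$ with $\sigma(t_k)\ne\sigma(t)$. Outside a countable union of null sets, the runs on $U_t$ and on all the $U_{t_k}$ have the prescribed weak limits, and $\langle a,X_\pi(\omega)\rangle\ne t$ for all $\pi$. Fix such an $\omega$, and let $\{x_n\}$ be the run on $U_t$.

Since $x_n\rightharpoonup\sigma(t)$, there are $N$ and $\varepsilon>0$ with $\langle a,x_n\rangle<t-\varepsilon$ for all $n\ge N$. For these $n$, we have $U_{t_k}x_n=U_tx_n$ as soon as $t_k>t-\varepsilon$. For the finitely many $n<N$, the same equality holds for large $k$ by (3.2). Hence, for large $k$, the entire runs on $U_{t_k}$ and $U_t$ coincide. So do their limits, a contradiction. This proves (3.3).

**Step 3.** Let $J$ be the component containing $\infty$ of the relatively open set
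$$\{t\in[b,\infty]:\langle a,\sigma(t)\rangle<b\}.$$
By (3.3), $\sigma$ is locally constant at all but countably many points of $J$. By the Lindelöf property, $\sigma(J)$ is countable. It is also connected, so $\sigma(J)=\{q\}$. Continuity now shows that $J$ is closed as well as open in $[b,\infty]$. Thus $J=[b,\infty]$ and $\sigma(b)=q$.

We have shown, for every $D\in\mathcal C$, that $s(D\cap G)=s(D)$ whenever $G$ is a closed half-space with $s(D)$ in its interior.

Finally, let $q=s(D)\in C\subset D$, where we may assume $C\ne H$. By strict separation and separability, $C=\bigcap_kG^k$ for a sequence of closed half-spaces, each containing $C$ in its interior. By induction,
$$s(D\cap G^1\cap\dots\cap G^k)=q\qquad\forall k.$$
Lemma 2.4(a) and stability give $s(C)=q$. □

We next start from the map $f$. No stability is assumed in the following theorem.

**Theorem 3.2** *Let $f:H\to H$ be Lipschitz continuous, with*
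$$\limsup_{\|x\|\to\infty}\frac{\langle f(x),x\rangle}{\|x\|^2}<1. \tag{3.4}$$
*The following are equivalent:*

*(a) There is a rule $s$ such that (1.1) converges strongly to $s(Fix(U))$ for all $U\in\mathcal U$, all $x_0\in H$ and all steps satisfying (1.2).*

*(b) The map $F=I-f$ is strictly pseudomonotone and of type $(S)_+$.*

*In this case, the limit is the unique solution of (1.3).*

*Proof* **(b)⇒(a).** By (3.4) and Lipschitz continuity, for each $z\in H$ there is $c>0$ such that
$$\langle Fx,x-z\rangle\ge c(1+\|Fx\|^2)\quad\text{for all large }\|x\|. \tag{3.5}$$
A continuous pseudomonotone variational inequality has a solution on every nonempty bounded closed convex subset of $H$ [26]. Apply this to the intersection of $C\in\mathcal C$ with a large ball. By (3.5), with a fixed $z\in C$, the solution $q$ lies in the interior of the ball. Hence it solves $VI(F,C)$, that is, $q=P_Cf(q)$. It is unique by strict pseudomonotonicity.

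Condition (i) of Lemma 2.7 follows from (3.5). In (ii), property $(S)_+$ gives $u_k\to w$, and so $\langle Fw,w-q\rangle\le0$. Since $\langle Fq,w-q\rangle\ge0$, we get $w=q$. Lemma 2.7 now proves (a).

**(a)⇒(b). Step 1.** Let $C=[a,b]$ with $a\ne b$. We claim that
$$\langle Fp,b-a\rangle\ge0\ \text{ for all }p\in C\text{ near }a\quad\Longrightarrow\quad s(C)=a. \tag{3.6}$$
Let $\Lambda$ be a Lipschitz constant of $f$, and let $K=\max_C\|F\|$. Take $U=P_C$, $x_0=a$ and $\alpha_n=\varepsilon/(n+1)$, where $0<\varepsilon<1$ and $2\Lambda\varepsilon\le1$. With $p_n=P_Cx_n$, we have
$$x_{n+1}=p_n-\alpha_nFp_n+\alpha_n\big(f(x_n)-f(p_n)\big).$$
By induction, $\|x_{n+1}-p_{n+1}\|\le\|x_{n+1}-p_n\|\le2K\alpha_n$. As long as $p_n$ is in the neighborhood specified in (3.6), it follows that
$$\|p_{n+1}-a\|\le\|p_n-a\|+2K\Lambda\alpha_n\alpha_{n-1},$$
where $\alpha_{-1}=0$. Since $\sum_n\alpha_n\alpha_{n-1}=\varepsilon^2$, for small $\varepsilon$ we obtain $\|p_n-a\|\le2K\Lambda\varepsilon^2$ for all $n$. As $p_n\to s(C)$, letting $\varepsilon\to0$ proves (3.6).

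**Step 2.** The hypothesis of (3.6) cannot hold at both ends of a segment. By continuity of $F$, therefore,
$$\langle Fa,b-a\rangle>0\ \Longrightarrow\ \langle Fb,b-a\rangle\ge0. \tag{3.7}$$

Suppose now that $a\neq b$ and $\langle Fa,b-a\rangle\ge0$. We show that $s([a,b])=a$. If $Fa=0$, then the iteration for $P_{[a,b]}$ started at $a$ is constant, and the assertion follows. If $Fa\ne0$, apply (3.7) to $a$ and $p+\varepsilon Fa$, where $p\in(a,b]$, and let $\varepsilon\downarrow0$. This gives $\langle Fp,p-a\rangle\ge0$, so (3.6) applies.

If we also had $\langle Fb,b-a\rangle\le0$, symmetry would give $s([a,b])=b$. Hence $F$ is strictly pseudomonotone.

**Step 3.** Suppose that $F$ is not of type $(S)_+$. After a translation, there are $u_k\rightharpoonup0$ with $\|u_k\|\to r>0$ and $\limsup_k\chi(u_k)\le0$, where $\chi(x)=\langle Fx,x\rangle$. Let $K'$ be a Lipschitz constant of $\chi$ on the ball of radius $2r$. After passing to a subsequence, the vectors $v_k=u_k/\|u_k\|$ satisfy
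$$v_k\rightharpoonup0,\qquad\chi(rv_k)\le4^{-k},\qquad|\langle v_k,v_{k+1}\rangle|\le\tfrac12\qquad(k\ge0).$$

Put $c=r^2/(8(1+K'r))$. We prescribe $x_n$ and $\alpha_n$ in stages. Stage $k$ consists of two blocks of $N_k$ steps each.

- In the first block, $\alpha_n=c/N_k$ and $x_n$ has direction $v_k$. Its norm decreases in equal steps from $r(1+4^{-k})$ to $r(1+4^{-k}/2)$.
- In the second block, $\alpha_n=N_k^{-2}$. The norm decreases in equal steps to $r(1+4^{-k-1})$. The direction is that of $(1-\lambda)v_k+\lambda v_{k+1}$, where $\lambda$ increases from $0$ to $1$ in equal steps.

These convex combinations have norm at least $1/2$. Thus the points $x_n$ are distinct, $\|x_n\|>r$, and $x_n\rightharpoonup0$.

Put $d_n=x_n-x_{n+1}-\alpha_nFx_n$. During stage $k$, we have $\|d_n\|=O(N_k^{-1})$ and
$$\langle d_n,x_n\rangle\ge\frac{r^24^{-k-1}}{N_k}-\alpha_n\chi(x_n).$$
In the first block, the subtracted term is at most half of the preceding term. In the second block, it is $O(N_k^{-2})$. We can therefore choose $N_k\to\infty$ so that $\alpha_n\le1/2$ and
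$$\langle d_n,x_n\rangle>2\|d_n\|^2\qquad\forall n. \tag{3.8}$$
Each stage contributes at least $c$ to $\sum_n\alpha_n$, so (1.2) holds.

Define $Ux_n=x_n-d_n/(1-\alpha_n)$, and put $Ux=0$ at all other points. By (3.8), $U$ is $1$-strongly quasi-nonexpansive and $Fix(U)=\{0\}$. If $z_j-Uz_j\to0$, then a subsequence of $\{z_j\}$ either tends to $0$ or has the form $x_{n_j}$ with $n_j\to\infty$. In both cases it converges weakly to $0$. Hence $U\in\mathcal U$.

The sequence $\{x_n\}$ satisfies (1.1), but it does not converge strongly to $0$. This contradicts (a). □

Every contraction satisfies (3.4) and (b). Thus, in separable spaces, Theorem 3.2 contains Theorem 3.1 of [22]. In finite dimensions property $(S)_+$ is automatic, and strict pseudomonotonicity alone is the exact condition.

## 4. The split common fixed-point problem

An operator $S$ with a fixed point is $\beta$-demicontractive, where $0\le\beta<1$, if
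$$\|Sx-z\|^2\le\|x-z\|^2+\beta\|x-Sx\|^2\qquad\text{for all }x\text{ and all }z\in Fix(S).$$
We use the following result, which is established in the proofs of Theorem 3.4 and Corollary 3.5 of [22].

**Lemma 4.1** [22] *Let $S$ be $\beta$-demicontractive and $T$ be $\mu$-demicontractive, with $I-S$ and $I-T$ demiclosed at zero. Suppose that $A\ne0$, $\Gamma\ne\emptyset$, $0<\lambda<1-\beta$ and $0<\gamma<(1-\mu)/\|A\|^2$. Put $S_\lambda=(1-\lambda)I+\lambda S$. Then $S_\lambda(I+\gamma A^*(T-I)A)$ belongs to $\mathcal U$, and its fixed-point set is $\Gamma$.*

**Corollary 4.2** *Let $H_1$ be separable, and let $s$ be a stable rule on $H_1$.*

*(a) If $s$ is consistent, there is a map $f$, depending only on $s$, with the following property. For all data as in Lemma 4.1, all $x_0$ and all steps satisfying (1.2), the sequence*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_\lambda\big(I+\gamma A^*(T-I)A\big)x_n$$
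*converges strongly to $s(\Gamma)$.*

*(b) If $s$ is not consistent, then already for $T=I$ and a fixed $A$, there is no iterative method whose run on $S$ converges weakly to $s(\Gamma)$ almost surely for every firmly nonexpansive $S$ with $\Gamma\ne\emptyset$.*

*Proof* Part (a) follows from Theorem 3.1 and Lemma 4.1. For $T=I$ we have $\Gamma=Fix(S)$, so (b) follows from Theorem 3.1. □

The firmly nonexpansive operators on a Hilbert space are exactly the resolvents of maximal monotone operators. Both parts therefore apply to the split common null point problem, when the monotone operators are accessed through fixed resolvents.

## 5. The hierarchical fixed-point problem

For nonexpansive $f$, problem (1.3) is the hierarchical fixed-point problem of Moudafi and Maingé [15]. Here $I-f$ is monotone, but it need not be strictly pseudomonotone. We show that no change of algorithm restores convergence in general.

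In this section, a *deterministic algorithm* chooses its evaluation points $x_n$ and its outputs $z_n$ as arbitrary functions of $Ux_0,\dots,Ux_{n-1}$. The evaluation points need not converge, and the limit of the outputs may depend on $U$ in any way.

**Theorem 5.1** *Let $\dim H\ge3$, let $e$ be a unit vector, and put $f(x)=x-e$. For every deterministic algorithm there is a firmly nonexpansive $U$, with nonempty compact fixed-point set, for which $\{z_n\}$ does not converge weakly to a solution of (1.3).*

*Proof* The solutions of (1.3) are the minimizers of $\langle e,\cdot\rangle$ on $Fix(U)$. Suppose that some algorithm always converges to one of them.

Fix a countable dense subset $Z$ of the unit sphere. A *piece of weight $\varepsilon$* is a function $\ell(x)=\varepsilon(\langle a,x\rangle-b)$, where $a\in Z$, and $b$ and $\varepsilon>0$ are rational. Let $\mathcal P$ be the countable family of proximal maps of finite maxima of pieces. Let $X$ be the set of evaluation points that the algorithm can produce when each answer is given by some member of $\mathcal P$. Then $X$ is countable.

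Choose $e',e''$ so that $e,e',e''$ are orthonormal, and choose $t\notin\{\langle e'',x\rangle:x\in X\}$. Put
$$p_j=(-1)^je'-2^{-j}e+te'',\qquad C_k=\overline{\operatorname{conv}}\{p_j:j\ge k\},\qquad C_\infty=\bigcap_{k\ge1}C_k.$$
These sets are nonempty, compact, convex and disjoint from $X$. The unique minimizer of $\langle e,\cdot\rangle$ on $C_k$ is $p_k$.

Say that a piece *fits* a set $C$ if $\langle a,z\rangle\le b-\varepsilon$ for all $z\in C$. It then fits every subset of $C$, and
$$\ell(x)\le\varepsilon\big(d(x,C)-\varepsilon\big)\le\min\{\varepsilon\,d(x,C),\ d(x,C)^2/4\}. \tag{5.1}$$

We shall choose numbers $1=\delta_1>\delta_2>\dots>0$ inductively. Given $\delta_k$, enumerate the pairs $(a,b)\in Z\times\mathbb Q$ with $\max_{C_k}\langle a,\cdot\rangle<b$. Assign them weights that are at most $\delta_k$, tend to zero, and make the resulting pieces fit $C_k$. Call this family $\mathcal L_k$. At every point outside $C_k$, some member of $\mathcal L_k$ is positive.

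Let $\Psi_k$ be the supremum of $0$ and the pieces in $\mathcal L_1\cup\dots\cup\mathcal L_k$, and put $\Psi_\infty=\sup_k\Psi_k$. For $k\le\infty$, the function $\Psi_k$ is convex, nonnegative and $1$-Lipschitz, with zero set $C_k$. Its proximal map $U_k$ is therefore firmly nonexpansive, and $Fix(U_k)=C_k$.

Let $k<\infty$, $x\notin C_k$ and $y=U_kx$. By (5.1), $\partial\Psi_k=\{0\}$ on $C_k$. Since $x-y\in\partial\Psi_k(y)$, it follows that $y\notin C_k$, that is, $\Psi_k(y)>0$. The weights tend to zero, so (5.1) also shows that $\Psi_k$ coincides near $y$ with a finite maximum of pieces. Hence $y=Px$ for some $P\in\mathcal P$. By induction, the run on $U_k$ stays in $X$, and all its answers $y_n=U_kx_n$ satisfy $\Psi_k(y_n)>0$.

The outputs of this run converge weakly to $p_k$. Choose $N_k\ge k$ with
$$|\langle e',z_{N_k}\rangle-(-1)^k|<\tfrac12. \tag{5.2}$$
Then choose $\delta_{k+1}<\delta_k$ so that
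$$\delta_{k+1}\,d(y_n,C_\infty)<\Psi_k(y_n)\qquad\forall n<N_k.$$
This completes the induction.

By (5.1), $\Psi_\infty=\Psi_k$ near each of these points $y_n$. Thus the runs on $U_\infty$ and $U_k$ receive the same first $N_k$ answers. The outputs for $U_\infty$ therefore satisfy (5.2) for every $k$, and they do not converge weakly. This is a contradiction. □

Theorem 5.1 concerns convergence to a point. It does not prevent the distance from $z_n$ to the solution set from tending to zero.

## 6. Examples

The following examples show the role of each restriction in Theorem 3.1.

**Example 6.1** (The evaluation points must converge.) In $H=\mathbb R$, let
$$s(C)=\tfrac12\big(P_C(-1)+P_C(1)\big).$$
This rule is stable. It is not consistent, since $s([-1,1])=0$ and $s([0,1])=1/2$. Hence no iterative method selects it. One can nevertheless approximate $s(Fix(U))$ by averaging two separate Halpern sequences. The evaluation points of that procedure need not converge to its output.

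**Example 6.2** (Stability cannot be omitted.) In $H=\mathbb R$, let $s(C)=1$ if $\{1,2\}\subset C$, and let $s(C)=P_C(0)$ otherwise. A method selects this rule by testing whether $1$ and $2$ are both fixed, and then either staying at $1$ or running Halpern's iteration with anchor $0$.

The rule is not consistent, since $s([0,2])=1$ and $s([0,3/2])=0$. It also fails condition (d) of Theorem 3.1. Indeed, if a viscosity sequence for $P_{[0,2]}$ converges to $1$, then a tail of it is a viscosity sequence for $P_{[0,3/2]}$ with the same limit.

**Example 6.3** (The map $f$ may have to be discontinuous.) In $H=\mathbb R^2$, let $s(C)$ be the minimizer over $C$ of the elastic-net penalty $\|x\|_1+\|x\|^2/2$. This function is continuous and strongly convex, so $s$ is stable and consistent. Theorem 3.1 therefore provides a map $f$ satisfying (d).

Suppose that such an $f$ were continuous, and put $F=I-f$. By (2.2) and $\sum_n\alpha_n=\infty$, the limit of the iteration for $U=P_C$ would solve $VI(F,C)$. The point $p=(1,0)$ is selected from both half-planes
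$$\{z:\langle(2,1),z-p\rangle\ge0\}\quad\text{and}\quad\{z:\langle(2,-1),z-p\rangle\ge0\}.$$
Hence $Fp$ would be a multiple of both $(2,1)$ and $(2,-1)$, so that $Fp=0$. For $U=I$, the iteration started at $p$ would then be constant, although $s(\mathbb R^2)=0$.

## References

[1] Aoyama, K., Kohsaka, F.: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, 17 (2014)

[2] Attouch, H.: Viscosity solutions of minimization problems. SIAM J. Optim. **6**, 769–806 (1996)

[3] Bauschke, H.H., Chen, J., Wang, X.: A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. arXiv:1211.1639 (2012)

[4] Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)

[5] Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)

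[6] Benaïm, M.: A dynamical system approach to stochastic approximations. SIAM J. Control Optim. **34**, 437–472 (1996)

[7] Cegielski, A.: Strict pseudocontractions and demicontractions, their properties and applications. arXiv:2307.07337 (2023)

[8] Censor, Y., Segal, A.: The split common fixed point problem for directed operators. J. Convex Anal. **16**, 587–600 (2009)

[9] Csiszár, I.: Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. Ann. Statist. **19**, 2032–2066 (1991)

[10] Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)

[11] John, R.: Variational inequalities and pseudomonotone functions: some characterizations. In: Generalized Convexity, Generalized Monotonicity: Recent Results, pp. 291–301. Kluwer, Dordrecht (1998)

[12] Maingé, P.E.: The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces. Comput. Math. Appl. **59**, 74–79 (2010)

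[13] Mosco, U.: Convergence of convex sets and of solutions of variational inequalities. Adv. Math. **3**, 510–585 (1969)

[14] Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)

[15] Moudafi, A., Maingé, P.E.: Towards viscosity approximations of hierarchical fixed-point problems. Fixed Point Theory Appl. **2006**, 95453 (2006)

[16] Nash, J.F.: The bargaining problem. Econometrica **18**, 155–162 (1950)

[17] Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

[18] Neumann, E.: Computational problems in metric fixed point theory and their Weihrauch degrees. Log. Methods Comput. Sci. **11**(4) (2015)

[19] Peters, H., Wakker, P.: Independence of irrelevant alternatives and revealed group preferences. Econometrica **59**, 1787–1801 (1991)

[20] Suzuki, T.: Moudafi's viscosity approximations with Meir–Keeler contractions. J. Math. Anal. Appl. **325**, 342–352 (2007)

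[21] Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276–286 (2008)

[22] Thong, D.V.: Viscosity approximation methods for solving fixed-point problems and split common fixed-point problems. J. Fixed Point Theory Appl. **19**, 1481–1499 (2017)

[23] Tsukada, M.: Convergence of best approximations in a smooth Banach space. J. Approx. Theory **40**, 301–309 (1984)

[24] Xu, H.K.: Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. **298**, 279–291 (2004)

[25] Yamada, I., Ogura, N.: Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings. Numer. Funct. Anal. Optim. **25**, 619–655 (2004)

[26] Yao, J.C.: Variational inequalities with generalized monotone operators. Math. Oper. Res. **19**, 691–705 (1994)
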